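# A SHORT PROOF OF UNIFORMLY VALID INFERENCE FOR TREATMENT ASSIGNMENT POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rai (2018) constructs a confidence set for the welfare-maximizing treatment assignment policy in a VC class. His main theorem states that the set has uniform asymptotic coverage and excludes policies whose regret is of larger order than $n^{-1/2}$. It assumes unconfoundedness, overlap, bounded conditional moments of some order above two, rate and entropy conditions on the nuisance estimators, and sub-Gaussian bootstrap weights. This paper gives a short proof of that theorem and of the Gaussian and bootstrap approximations behind it. One elementary maximal inequality, proved here in full, reduces both the estimator and its bootstrap to sums of vectors of fixed dimension. Beyond basic probability, the only results quoted are the covering bound for VC classes and Lyapunov's central limit theorem. No assumption is added, and the original support and density conditions on the covariates are not needed.

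## 1. Introduction

A program that helps some people may do little for others, so the rule that decides who receives it matters for welfare. When the rule is chosen from data, a policymaker also needs to know which competing rules the data cannot exclude. Rai (2018) answers this question with a confidence set for the optimal policy. He estimates the average outcome of every feasible policy by a doubly robust method, tests each policy for optimality with a bootstrap critical value, and keeps the policies that pass.

His main result, Theorem 3, establishes the coverage and power of this set along arbitrary sequences of data distributions satisfying his assumptions. Most of the work lies in his Theorems 1 and 2, which approximate the estimator and the bootstrap by a Gaussian process. In this paper, I prove all three theorems without using any of his lemmas.

The proof rests on two simplifications. The first concerns approximation errors. These come from estimating the nuisance functions and from replacing the policy class by a finite subset. For the estimator and the bootstrap alike, each such error is governed by an empirical process over functions of small variance. The usual bound for such a process needs a separate argument to pass from sample variances to population variances. I avoid that argument by symmetrizing $g+2g^2$ in place of $g$. The resulting bound in expectation controls every error. It replaces the deviation and maximal inequalities of Chernozhukov et al. (2014) and the Donsker theorem for changing classes, all of which the original proof quotes.

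The second simplification is to choose the finite subset of policies afresh for each distribution. Only its cardinality must be bounded uniformly, and the VC property ensures this. The original proof instead builds one pseudometric for all distributions from a density assumption. It then extracts limiting covariance functions by the Arzelà–Ascoli theorem, and treats the bootstrap by reconstructing the scores on a common probability space. These steps are unnecessary here, and so is the density assumption.

### 1.1. Related literature

The treatment choice framework is due to Manski (2004) and, for restricted policy classes, Kitagawa and Tetenov (2018). Rai's critical value uses the numerical delta method of Dümbgen (1993) and Hong and Li (2018). Fan et al. (2025) apply that method to a different welfare criterion, and Ponomarev and Semenova (2025) obtain lower confidence bounds for optimal welfare from moment inequalities.

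I know of no earlier proof of Rai's theorem other than his own, which adapts arguments of Belloni et al. (2017). The couplings of Chernozhukov et al. (2016) address similar suprema, but they assume four moments and use Gaussian multipliers. From Rai I keep the three-term expansion of the doubly robust score and the use of a Lipschitz cutoff to compare quantiles. I also keep his upper bound on the test statistic, which follows Hong and Li (2018). Proving uniform limit theorems by finite-dimensional approximation is classical; see Giné and Zinn (1991) and Sheehy and Wellner (1992).

The maximal inequality, Lemma B.2, is of a known type (Giné and Koltchinskii, 2006; van der Vaart and Wellner, 2011; Chernozhukov et al., 2014). The standard proof uses the contraction principle and then solves an implicit inequality. Mine uses the offset Rademacher process of Liang et al. (2015), and Lemma B.1 is a version of their chaining bound. Symmetrization with a shift appears in that paper and in Zhivotovskiy and Hanneke (2016). The closest argument I know is that of Li et al. (2026, Lemma 21), who derive a uniform Bernstein inequality for bounded classes from a pointwise inequality and a ghost sample. The contribution here is the short route from these ideas to the full theorem.

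Section 2 describes the setting and the procedure. Section 3 states the results, and section 4 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. The setup

An observation is $O=(Y,D,X)$. Here $D\in\{0,1\}$ is the treatment, $X\in\mathbb X$ is the covariate, and $Y=Y(D)$ is one of two potential outcomes. Write $e(x)=P(D=1\mid X=x)$ and $m_d(x)=E[Y(d)\mid X=x]$. A policy is a measurable set $G\subset\mathbb X$ whose members are treated, and $1_G$ is its indicator. For a class $\mathcal G$ of feasible policies, let
$$
W(G)=E[Y(1)1_G(X)+Y(0)\{1-1_G(X)\}],\qquad W^*_{\mathcal G}=\sup_{G\in\mathcal G}W(G).
$$

Throughout, the distribution $P=P_n$ may change with the sample size, as may $\mathbb X$ and $\mathcal G$. This dependence is usually suppressed.

### 2.2. Basic assumptions

The constants $\kappa,q,C_y,C_m$ and the law of the bootstrap weights below do not depend on $n$.

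**Assumption D.** *The data*

(i) $O_1,\dots,O_n$ are i.i.d. under $P$.

(ii) Given $X$, the treatment $D$ is independent of $(Y(0),Y(1))$.

(iii) $\kappa\le e(x)\le1-\kappa$ for all $x$, where $\kappa\in(0,1/2)$.

(iv) $E[|Y(d)|^q\mid X=x]\le C_y$ for all $d$ and $x$, where $q>2$.

**Assumption G.** *The policies*

The class $\mathcal G$ has VC index bounded in $n$, and $\{1_G:G\in\mathcal G\}$ is pointwise measurable.

**Assumption N.** *The nuisance estimators*

There are sequences $\delta_m,\delta_e\to0$, $v_m,v_e\ge0$ and $a\ge n$, and nonrandom pointwise measurable classes $\mathcal M_0,\mathcal M_1,\mathcal E$ depending on $n$, with the following properties for $d=0,1$.

(i) With probability tending to one, $\hat m_d\in\mathcal M_d$ and $\hat e\in\mathcal E$.

(ii) All $\tilde m\in\mathcal M_d$ and $\tilde e\in\mathcal E$ satisfy
$$
\|\tilde m-m_d\|_\infty\le C_m,\quad \|\tilde m-m_d\|_{P,2}\le\delta_m,\quad
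\|\tilde e-e\|_\infty\le\kappa/2,\quad \|\tilde e-e\|_{P,2}\le\delta_e .
$$

(iii) For every finitely supported probability measure $Q$ and $0<\eta\le1$,
$$
\ln N(\mathcal M_d,\|\cdot\|_{Q,2},\eta)\le v_m\ln(a/\eta),\qquad
\ln N(\mathcal E,\|\cdot\|_{Q,2},\eta)\le v_e\ln(a/\eta).
$$

(iv) $\sqrt n\,\delta_m\delta_e\to0$, and
$$
\max\{\delta_m^2,\,n^{-1/2}\ln n\}\,v_m\ln a\to0,\qquad
\max\{\delta_e^2,\,n^{1/q-1/2}\ln n\}\,v_e\ln a\to0 .
$$

**Assumption B.** *The bootstrap weights*

The weights $B_1,\dots,B_n$ are i.i.d., independent of the data and sub-Gaussian, with mean zero and variance one.

Rai's assumptions imply these, with his starred classes serving as $\mathcal M_d$ and $\mathcal E$. His Assumption D(v), which requires $X$ to have bounded support and a bounded density, is omitted.

### 2.3. Overview of the method

Put $I_d=1\{D=d\}$, $e_1=e$ and $e_0=1-e$, and define $\hat e_d$ and $\tilde e_d$ in the same way. The doubly robust scores are
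$$
\Gamma_d=m_d(X)+\frac{I_d\{Y-m_d(X)\}}{e_d(X)},\qquad f_G=\Gamma_11_G+\Gamma_0(1-1_G).
$$
Assumption D gives $W(G)=E[f_G]$. Let $s_G=f_G-W(G)$. Substituting $\hat m_d$ and $\hat e$ for $m_d$ and $e$ defines $\hat\Gamma_d$ and $\hat f_G$. The estimator, its normalized error and the bootstrap process are
$$
\hat W(G)=\frac1n\sum_{i=1}^n\hat f_G(O_i),\qquad Z_n=\sqrt n(\hat W-W),\qquad
\hat Z_n(G)=\frac1{\sqrt n}\sum_{i=1}^nB_i\{\hat f_G(O_i)-\hat W(G)\}.
$$

Optimality of $G$ is tested with $T_G=\sup_{G'\in\mathcal G}\hat W(G')-\hat W(G)$. Given a step size $\epsilon_n>0$, define
$$
\hat\psi_G(z)=\frac{\sup_{G'}\{\hat W(G')+\epsilon_nz(G')\}-\sup_{G'}\hat W(G')}{\epsilon_n}-z(G).
$$
Fix $0<\delta<\alpha<1$, and let $\hat c_G$ be the $1-\alpha+\delta$ quantile of $\hat\psi_G(\hat Z_n)$ given the data. The confidence set is
$$
\hat{\mathcal G}^*=\{G\in\mathcal G:\sqrt n\,T_G\le\hat c_G+\delta\}.
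$$
The factor $\sqrt n$ is missing from Rai's displayed definition but present in his proof, which I follow. Omitting it only enlarges the set, so the coverage statement below holds for that version too.

### 2.4. Additional notation

The space $l^\infty(\mathcal G)$ of bounded functions on $\mathcal G$ carries the supremum norm $\|\cdot\|_\infty$. On a normed space, $BL_1$ is the set of 1-Lipschitz functions bounded by one in absolute value. The $L^2(Q)$ norm is $\|\cdot\|_{Q,2}$, and $N(\mathcal A,\|\cdot\|,\eta)$ is the covering number of $\mathcal A$ at radius $\eta$. A class is pointwise measurable if it has a countable subclass from which every member can be obtained as the pointwise limit of a sequence.

The symbols $E_B$ and $P_B$ integrate over the weights with the data fixed. Expectations and probabilities of nonmeasurable quantities are outer ones.

## 3. Results

The theorems are numbered as in Rai (2018).

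### 3.1. The Estimator

**Theorem 1.** Suppose Assumptions D, G and N hold along a sequence $P_n$. For each $n$ there is a tight mean-zero Gaussian element $Z_{P_n}$ of $l^\infty(\mathcal G)$ with covariance function $E[s_Gs_{G'}]$, and
$$
\sup_{\varphi\in BL_1}|E\varphi(Z_n)-E\varphi(Z_{P_n})|\to0 .
$$

### 3.2. The Bootstrap

**Theorem 2.** Suppose Assumptions D, G, N and B hold along a sequence $P_n$. Then
$$
\sup_{\varphi\in BL_1}|E\varphi(\hat Z_n)-E\varphi(Z_{P_n})|\to0,\qquad
\sup_{\varphi\in BL_1}|E_B\varphi(\hat Z_n)-E\varphi(Z_{P_n})|=o_{P_n}(1).
$$

One argument proves both theorems. It is run with a multiplier equal to $1$ for the estimator and to $B$ for the bootstrap.

### 3.3. Inference on policies

**Theorem 3.** Suppose Assumptions D, G, N and B hold along a sequence $P_n$. Fix $0<\delta<\alpha<1$, and let $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$. Then every sequence $G_n^*\in\arg\max_{G\in\mathcal G}W(G)$ satisfies
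$$
P_n(G_n^*\in\hat{\mathcal G}^*)\ge1-\alpha-o(1).
$$
Moreover,
$$
\sup_{G\in\hat{\mathcal G}^*}\{W^*_{\mathcal G}-W(G)\}=O_{P_n}(n^{-1/2}). \tag{1}
$$
In particular, $P_n(G_n\in\hat{\mathcal G}^*)\to0$ whenever $G_n\in\mathcal G$ and $\sqrt n\{W^*_{\mathcal G}-W(G_n)\}\to\infty$.

**Remarks. 1.** The first and last assertions are Rai's Theorem 3. Equation (1) strengthens the last one by bounding the regret of all retained policies at once.

**2.** Rai also derives limit laws under a fixed distribution and a two-sided interval for $W^*_{\mathcal G}$. Those results are not part of Theorems 1–3 and are not reproved here.

## 4. Conclusion

Under Assumptions D, G, N and B, the validity of Rai's confidence set follows from one maximal inequality, a finite-dimensional central limit theorem and one comparison of quantiles. The finite approximation is allowed to move with the data distribution, so the covariates need neither bounded support nor a density.

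## Appendix A. Notation and definitions

Let $\mathbb P_n$ be the empirical measure of the observations and weights, and let $\mathbb G_nf=\sqrt n(\mathbb P_nf-Ef)$. The Euclidean norm is $|\cdot|$. The letter $C$ denotes constants that depend only on the fixed quantities in the assumptions, and $n$ is taken large. Nets have their centers in the set being covered. Moving centers into a set, or passing to a subset, at most doubles the radius and so affects only $C$.

I use two textbook results.

**(F1) Covering bound** (van der Vaart and Wellner, 1996, Theorem 2.6.4). For every probability measure $Q$ and $0<\eta\le1$,
$$
\ln N(\{1_G:G\in\mathcal G\},\|\cdot\|_{Q,2},\eta)\le C\ln(3/\eta),
$$
where $C$ depends only on the VC index.

**(F2) Lyapunov's theorem.** Let $V_1,\dots,V_n$ be independent mean-zero vectors in $\mathbb R^p$, let $q>2$, and let $\Sigma$ be a covariance matrix with $|\Sigma|\le K$. Then
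$$
\sup_{\varphi\in BL_1}\Big|E\varphi\Big(\sum_iV_i\Big)-E\varphi(\mathcal N(0,\Sigma))\Big|
\le\gamma\Big(\sum_iE|V_i|^q+\Big|\sum_iEV_iV_i^\top-\Sigma\Big|\Big),
$$
where the function $\gamma$ depends only on $p,q,K$, and $\gamma(t)\to0$ as $t\to0$. This uniform form follows from the usual one, since any sequence of counterexamples has a subsequence along which $\Sigma$ converges.

**Definition (Finite approximation of $\mathcal G$).** Let $\rho(G,G')=\|1_G-1_{G'}\|_{P,2}$. By (F1), for each integer $j\ge0$ there is a nonrandom map $\pi_j:\mathcal G\to\mathcal G$ that takes at most $\exp\{C(j+1)\}$ values and satisfies $\rho(G,\pi_jG)<2^{-j}$. The map depends on $P$, but the bound on its range does not. Put $b_j=2^{-j}\sqrt{j+1}$.

Assumption D gives $|m_d|\le C$ and $E[|\Gamma_d|^q\mid X]\le C$. Since $f_G-f_{G'}=(\Gamma_1-\Gamma_0)(1_G-1_{G'})$, it follows that
$$
|W(G)-W(G')|+\|s_G-s_{G'}\|_{P,2}\le C\rho(G,G'). \tag{2}
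$$

## Appendix B. Proof of main results

### Proof of Theorems 1 and 2

Let $\omega$ be either $1$ or $B$; Theorem 1 uses only $\omega=1$. Define
$$
S^\omega(G)=\sqrt n\,\mathbb P_n(\omega s_G)=\mathbb G_n(\omega s_G),\qquad
R^\omega(G)=\sqrt n\,\mathbb P_n\{\omega(\hat f_G-f_G)\}.
$$
Then
$$
Z_n=S^1+R^1,\qquad \hat Z_n=S^B+R^B-(\mathbb P_nB)Z_n. \tag{3}
$$
All $o(1)$ terms refer to $n\to\infty$ with $j$ fixed.

**Step 1: One bound for all errors.** Raising $\delta_m$ or $\delta_e$ to $1/n$ preserves Assumption N, so take both in $[1/n,1]$. Fix $d$. As $\tilde m$, $\tilde e$ and $G$ range over $\mathcal M_d$, $\mathcal E$ and $\mathcal G$, put
$$
\mu=\tilde m-m_d,\qquad \nu=1/\tilde e_d-1/e_d,\qquad \chi=d\,1_G+(1-d)(1-1_G).
$$
Each row below specifies a multiplier $\xi$, a class $\mathcal H$ of functions $h$ of $X$, and three numbers.

| Row | $\xi$ | $h$ | $\sigma$ | $v$ | $M$ |
|---|---|---|---|---|---|
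| 1 | $\omega(1-I_d/e_d)$ | $\mu\chi$ | $\delta_m$ | $v_m$ | $\ln n$ |
| 2 | $\omega I_d(Y-m_d)$ | $\nu\chi$ | $\delta_e$ | $v_e$ | $n^{1/q}$ |
| 3 | $-\omega I_d$ | $\mu\nu\chi$ | $\min\{\delta_m,\delta_e\}$ | $v_m+v_e$ | $\ln n$ |
| 4 | $\omega(\Gamma_1-\Gamma_0)$ | $1_G-1_{G'}$ with $\rho(G,G')<2^{-j}$ | $2^{-j}$ | $0$ | $n^{1/q}$ |

In every row, $E[|\xi|^q\mid X]\le C$, $|h|\le C$ and $\|h\|_{P,2}\le C\sigma$. Every class is pointwise measurable; in row 4, pointwise approximants eventually satisfy the strict inequality by dominated convergence.

All factors of $h$ are bounded and $\tilde e_d\ge\kappa/2$. Hence $h(x)$ is a $C$-Lipschitz function of those among $\tilde m(x),\tilde e(x),1_G(x),1_{G'}(x)$ that it involves. Combining their nets from N(iii) and (F1) gives
$$
\ln N(\mathcal H,\|\cdot\|_{Q,2},\eta)\le C\{v\ln(a/\eta)+\ln(3/\eta)\},\qquad 0<\eta\le1 .
$$
Now $\ln(2^kx)\le2^k\ln x$ for $x\ge2$ and integers $k\ge0$, and $a/\sigma\le a^2$. Thus Lemma B.2 below applies with $L=C\{v\ln a+\ln(3/\sigma)\}$ and gives
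$$
E\sup_{h\in\mathcal H}|\mathbb G_n(\xi h)|
\le C\Big\{\sigma\sqrt L+\frac{ML}{\sqrt n}+\sqrt n\,E\big[|\xi|1\{|\xi|>M\}\big]\Big\}.
$$

The third term tends to zero. In rows 2 and 4 it is at most $\sqrt nM^{1-q}E|\xi|^q\le Cn^{1/q-1/2}$. In rows 1 and 3, $|\xi|\le C|\omega|$ is sub-Gaussian, so the term is at most $C\sqrt n\exp\{-(\ln n)^2/C\}$. The second term tends to zero by N(iv) and $\sigma\ge1/n$. The first tends to zero in rows 1–3 by N(iv) and $\sigma\to0$. Therefore
$$
E\sup_{h\in\mathcal H}|\mathbb G_n(\xi h)|\le
\begin{cases}o(1)&\text{in rows 1–3},\\ Cb_j+o(1)&\text{in row 4}.\end{cases} \tag{4}
$$

**Step 2: Reduction to finitely many policies.** With $\mu=\hat m_d-m_d$ and $\nu=1/\hat e_d-1/e_d$, direct expansion gives
$$
\hat\Gamma_d-\Gamma_d=(1-I_d/e_d)\mu+I_d(Y-m_d)\nu-I_d\mu\nu .
$$
On the event in N(i), $R^\omega(G)$ is therefore a sum of six terms $\mathbb G_n(\xi h)+\sqrt nE[\xi h]$, one for each $d$ and each of rows 1–3. Here the expectation treats $h$ as a fixed function. In rows 1 and 2, $E[\xi\mid X]=0$, so $E[\xi h]=0$. In row 3, Cauchy–Schwarz gives $\sqrt n|E[\xi h]|\le C\sqrt n\,\delta_m\delta_e\to0$. By (4),
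$$
\|R^\omega\|_\infty=o_P(1). \tag{5}
$$

Next,
$$
S^\omega(G)-S^\omega(G')=\mathbb G_n\{\omega(\Gamma_1-\Gamma_0)(1_G-1_{G'})\}-\{W(G)-W(G')\}\mathbb G_n\omega .
$$
Row 4, inequality (2) and $E|\mathbb G_n\omega|\le1$ give
$$
E\|S^\omega-S^\omega\circ\pi_j\|_\infty\le Cb_j+o(1). \tag{6}
$$
The process $S^\omega\circ\pi_0$ consists of a bounded number of mean-zero variables with bounded variances. Thus (6) implies $\|S^\omega\|_\infty=O_P(1)$. Since $\mathbb P_nB=o_P(1)$, equations (3), (5) and (6) yield
$$
\|Z_n\|_\infty=O_P(1),\qquad\|\hat Z_n\|_\infty=O_P(1), \tag{7}
$$
and
$$
\begin{aligned}
E\big[2\wedge\|Z_n-S^1\circ\pi_j\|_\infty\big]&\le Cb_j+o(1),\\
E\big[2\wedge\|\hat Z_n-S^B\circ\pi_j\|_\infty\big]&\le Cb_j+o(1).
\end{aligned} \tag{8}
$$
The suprema in (4) are measurable, so these bounds hold for measurable majorants of the norms.

**Step 3: The Gaussian process.** Fix $P$. Let $Z$ be a mean-zero Gaussian family on the countable set $\bigcup_k\pi_k\mathcal G$ with covariance $E[s_Gs_{G'}]$. As $G$ varies, $Z(\pi_{k+1}G)-Z(\pi_kG)$ runs through at most $\exp\{C(k+1)\}$ variables. By (2), their standard deviations are at most $C2^{-k}$. The expected largest absolute value of $p$ centered normal variables with variances at most one is at most $\sqrt{2\ln(2p)}$. Hence
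$$
\sum_{k\ge j}E\|Z\circ\pi_{k+1}-Z\circ\pi_k\|_\infty\le C\sum_{k\ge j}b_k\le Cb_j .
$$
So $Z\circ\pi_k$ converges almost surely in $l^\infty(\mathcal G)$ to a limit $Z_P$ with
$$
E\|Z_P-Z\circ\pi_j\|_\infty\le Cb_j. \tag{9}
$$
As a limit of finite-dimensional random elements, $Z_P$ is Borel measurable and lies in a closed separable subspace, so it is tight. It is mean-zero Gaussian with the required covariance because $s_{\pi_kG}\to s_G$ in $L^2(P)$.

**Step 4: The central limit theorem.** List the range of $\pi_j$ as $G_1,\dots,G_p$, allowing repetitions so that $p$ does not depend on $n$. Put $U_i=(s_{G_k}(O_i))_{k\le p}$ and $\Sigma=EU_iU_i^\top$. Both $E|U_i|^q$ and $|\Sigma|$ are bounded in $n$.

Apply (F2) first to $V_i=U_i/\sqrt n$. The argument of $\gamma$ is then $O(n^{1-q/2})$. Apply it next, given the data, to $V_i=B_iU_i/\sqrt n$. The argument of $\gamma$ is now
$$
E|B|^q\,n^{-q/2}\sum_i|U_i|^q+\Big|\frac1n\sum_iU_iU_i^\top-\Sigma\Big|=o_P(1).
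$$
Here Markov's inequality handles the first term. The weak law of large numbers handles the second, since the summands have bounded moments of order $q/2>1$.

For $\varphi\in BL_1$, the value $\varphi(z\circ\pi_j)$ is a $BL_1$ function of $(z(G_k))_{k\le p}$. Consequently
$$
\begin{aligned}
\sup_{\varphi\in BL_1}|E\varphi(S^1\circ\pi_j)-E\varphi(Z\circ\pi_j)|&\to0,\\
E\sup_{\varphi\in BL_1}|E_B\varphi(S^B\circ\pi_j)-E\varphi(Z\circ\pi_j)|&\to0,
\end{aligned} \tag{10}
$$
where the second line uses that the supremum is at most $2$.

Finally, $|\varphi(z)-\varphi(z')|\le2\wedge\|z-z'\|_\infty$. By (8), (9) and (10), the unconditional distances in Theorems 1 and 2 are at most $Cb_j+o(1)$. The same holds for the expectation of the conditional distance in Theorem 2. Let $n\to\infty$ and then $j\to\infty$. $\square$

### Proof of Theorem 3

By Assumption G, the suprema over $\mathcal G$ below can be taken over a countable subclass, so they are measurable.

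**Coverage.** Define the nonrandom 2-Lipschitz functional
$$
\psi_n(z)=\sup_{G\in\mathcal G}\Big\{\frac{W(G)-W^*_{\mathcal G}}{\epsilon_n}+z(G)\Big\}-z(G_n^*).
$$
Since $W-W^*_{\mathcal G}\le0$ and eventually $\sqrt n\ge1/\epsilon_n$,
$$
\sqrt n\,T_{G_n^*}=\sup_{G\in\mathcal G}\big[\sqrt n\{W(G)-W^*_{\mathcal G}\}+Z_n(G)\big]-Z_n(G_n^*)\le\psi_n(Z_n). \tag{11}
$$
Replacing $W$ by $\hat W$ turns $\psi_n$ into $\hat\psi_{G_n^*}$. Hence, by (7),
$$
\sup_z|\hat\psi_{G_n^*}(z)-\psi_n(z)|\le\frac{2\|Z_n\|_\infty}{\sqrt n\,\epsilon_n}=o_P(1). \tag{12}
$$

Let $c_n$ be the $1-\alpha$ quantile of $\psi_n(Z_n)$, so that
$$
P(\psi_n(Z_n)<c_n)\le1-\alpha\le P(\psi_n(Z_n)\le c_n).
$$
Let $\ell$ equal one on $(-\infty,c_n-\delta]$, equal zero on $[c_n,\infty)$, and be linear in between. Then $(\delta/2)\,\ell\circ\psi_n\in BL_1$. By (12) and Theorems 1 and 2,
$$
\begin{aligned}
P_B\big(\hat\psi_{G_n^*}(\hat Z_n)\le c_n-\delta\big)
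&\le E_B\,\ell(\hat\psi_{G_n^*}(\hat Z_n))\\
&=E\,\ell(\psi_n(Z_n))+o_P(1)\le1-\alpha+o_P(1).
\end{aligned}
$$
With probability tending to one the left side is below $1-\alpha+\delta$, which forces $\hat c_{G_n^*}+\delta\ge c_n$. Together with (11), this gives
$$
P(G_n^*\in\hat{\mathcal G}^*)\ge P(\psi_n(Z_n)\le c_n)-o(1)\ge1-\alpha-o(1).
$$

**Regret and power.** For every $G$, $\hat\psi_G(z)\le2\|z\|_\infty$. So every $\hat c_G$ is at most $\bar c$, the conditional $1-\alpha+\delta$ quantile of $2\|\hat Z_n\|_\infty$. By Markov's inequality,
$$
P(\bar c>x)=P\big\{P_B(2\|\hat Z_n\|_\infty>x)>\alpha-\delta\big\}\le\frac{P(2\|\hat Z_n\|_\infty>x)}{\alpha-\delta}.
$$
Thus $\bar c=O_P(1)$ by (7). Every $G\in\hat{\mathcal G}^*$ satisfies
$$
\sqrt n\{W^*_{\mathcal G}-W(G)\}\le\sqrt n\,T_G+2\|Z_n\|_\infty\le\bar c+\delta+2\|Z_n\|_\infty .
$$
The right side is $O_P(1)$ and does not depend on $G$. This proves (1) and the last assertion. $\square$

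### Proof of Lemmas

Let $\zeta=(\zeta_1,\dots,\zeta_n)$ be independent uniform signs, independent of everything else.

**Lemma B.1.** Let $r,L>0$, and let $\mathcal T\subset\mathbb R^n$ satisfy $\ln N(\mathcal T,|\cdot|,2^{-k}r)\le2^kL$ for all integers $k\ge0$. Then
$$
E\sup_{t\in\mathcal T}\{\langle\zeta,t\rangle-|t|^2/2\}\le6L+14r^2 .
$$

*Proof.* Since $\cosh x\le\exp(x^2/2)$, we have $E\exp\{\theta\langle\zeta,t\rangle-\theta^2|t|^2/2\}\le1$ for $\theta>0$. Summing over a finite set $\mathcal F\subset\mathbb R^n$ and using Jensen's inequality gives
$$
E\max_{t\in\mathcal F}\{\langle\zeta,t\rangle-\theta|t|^2/2\}\le\theta^{-1}\ln\#\mathcal F. \tag{13}
$$

Let $t^k$ be a point nearest to $t$ in a smallest $2^{-k}r$-net. Then $t^k\to t$ and $|t^0|^2\le2|t|^2+2r^2$, so
$$
\langle\zeta,t\rangle-\frac{|t|^2}2\le\Big\{\langle\zeta,t^0\rangle-\frac{|t^0|^2}4\Big\}+\frac{r^2}2+\sum_{k\ge1}\langle\zeta,t^k-t^{k-1}\rangle .
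$$
By (13) with $\theta=1/2$, the term in braces has expected supremum at most $2L$. The difference $t^k-t^{k-1}$ takes at most $\exp(2^{k+1}L)$ values, each of length at most $3\cdot2^{-k}r$. By (13) with $\theta=3^k$, the $k$th summand has expected supremum at most $2(2/3)^kL+\frac92(3/4)^kr^2$. Adding these bounds proves the lemma. $\square$

**Lemma B.2.** Let $(\xi_i,X_i)_{i\le n}$ be i.i.d., and let $\mathcal H$ be a pointwise measurable class of functions of $X$. Let $K,L\ge1$ and $\sigma>0$. Suppose that $E[\xi^2\mid X]\le K^2$, that every $h\in\mathcal H$ has $|h|\le K$ and $\|h\|_{P,2}\le K\sigma$, and that
$$
\ln N(\mathcal H,\|\cdot\|_{Q,2},2^{-k}\sigma)\le2^kL
$$
for all integers $k\ge0$ and all finitely supported probability measures $Q$. Then, for every $M>0$,
$$
E\sup_{h\in\mathcal H}|\mathbb G_n(\xi h)|\le C_K\Big\{\sigma\sqrt L+\frac{ML}{\sqrt n}+\sqrt n\,E\big[|\xi|1\{|\xi|>M\}\big]\Big\},
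$$
where $C_K$ depends only on $K$.

*Proof.* Dividing $\xi$, $h$ and $M$ by $K$ reduces to $K=1$. The part $\xi1\{|\xi|>M\}$ contributes at most twice the last term in braces, so assume $|\xi|\le M$. Replacing $\mathcal H$ by $\mathcal H\cup(-\mathcal H)$ and $L$ by $2L$ removes the absolute value.

On $[-1/5,1/5]$, the function $F(g)=g+2g^2$ is 2-Lipschitz and satisfies $F(g)^2\le2g^2$. For $g,g'$ in this interval and $t=F(g)-F(g')$, it follows that $t^2/2\le2g^2+2g'^2$. Hence
$$
g-g'-4g'^2\le t-t^2/2. \tag{14}
$$
On the left, only $g'$ is squared. It will come from an independent sample and be averaged out, which produces the population second moment.

Fix $0<\lambda\le1/(5M)$, and let $(\xi_i',X_i')_{i\le n}$ be an independent copy of the sample. Put
$$
g_i=\lambda\xi_ih(X_i),\qquad g_i'=\lambda\xi_i'h(X_i'),\qquad t_i(h)=F(g_i)-F(g_i').
$$
Sum (14) over $i$ and average over the copy, using $Eg_i'^2\le\lambda^2\sigma^2$. Taking the supremum over $h$ and then expectations gives
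$$
\begin{aligned}
\lambda\sqrt n\,E\sup_h\mathbb G_n(\xi h)-4n\lambda^2\sigma^2
&\le E\sup_h\sum_i\{t_i(h)-t_i(h)^2/2\}\\
&=E\sup_h\{\langle\zeta,t(h)\rangle-|t(h)|^2/2\}.
\end{aligned} \tag{15}
$$
The equality holds because exchanging observation $i$ with its copy changes the sign of $t_i(h)$ for all $h$ at once.

Condition on both samples, and put $A=\sum_i(\xi_i^2+\xi_i'^2)$. If $A=0$, every $t(h)$ vanishes. Otherwise, let $Q$ place mass $\xi_i^2/A$ at $X_i$ and $\xi_i'^2/A$ at $X_i'$. Since $F$ is 2-Lipschitz,
$$
|t(h)-t(\tilde h)|^2\le8\lambda^2A\,\|h-\tilde h\|_{Q,2}^2 .
$$
Lemma B.1 therefore applies to $\{t(h):h\in\mathcal H\}$ with $r^2=8\lambda^2A\sigma^2$. As $EA\le2n$, inequality (15) gives
$$
E\sup_h\mathbb G_n(\xi h)\le\frac{6L}{\lambda\sqrt n}+228\,\lambda\sqrt n\,\sigma^2 .
$$
The choice $1/\lambda=5M+\sigma\sqrt{n/L}$ completes the proof. $\square$

## References

Belloni, A., V. Chernozhukov, I. Fernández-Val, and C. Hansen (2017). Program evaluation and causal inference with high-dimensional data. *Econometrica 85*, 233–298.

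Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *The Annals of Statistics 42*, 1564–1597.

Chernozhukov, V., D. Chetverikov, and K. Kato (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Processes and their Applications 126*, 3632–3651.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probability Theory and Related Fields 95*, 125–140.

Fan, Y., Y. Qi, and G. Xu (2025). Policy learning with $\alpha$-expected welfare. arXiv:2505.00256.

Giné, E. and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *The Annals of Probability 34*, 1143–1216.

Giné, E. and J. Zinn (1991). Gaussian characterization of uniform Donsker classes of functions. *The Annals of Probability 19*, 758–782.

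Hong, H. and J. Li (2018). The numerical delta method. *Journal of Econometrics 206*, 379–394.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica 86*, 591–616.

Li, Y., H. Han, and K.-S. Jun (2026). Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903.

Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica 72*, 1221–1246.

Ponomarev, K. and V. Semenova (2025). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

Rai, Y. (2018). Statistical inference for treatment assignment policies. Job market paper, University of Wisconsin–Madison, version of November 14.

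Sheehy, A. and J. A. Wellner (1992). Uniform Donsker classes of functions. *The Annals of Probability 20*, 1983–2030.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and J. A. Wellner (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics 5*, 192–203.

Zhivotovskiy, N. and S. Hanneke (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.
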